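# Shell Exchange: The Number of Messages Between One-Class and Joint Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—Shell theory proposes assembling a classifier from one-class learners that share only a normalization of the data. We ask how much sharing such learners need. Two classes lie in a Euclidean unit ball of any dimension, with convex hulls at least $1/\gamma$ apart. Each class has its own learner and $n$ examples. The learners share a random seed, exchange $r$ alternating messages and output score functions. The higher score decides the label. Fix $\gamma$, and let messages have between $C(\gamma)\log^2n$ and $n^{o(1)}$ bits. For $r\le\gamma-\sqrt2$, we prove that the minimax error lies between $n^{-1/m_1-o(1)}$ and $n^{-1/m_2+o(1)}$, where

$$m_1=\lfloor(\gamma-r)^2\rfloor-1,\qquad m_2=\lfloor(\gamma-r+1)^2\rfloor .$$

Up to a bounded shift, each message therefore subtracts one from the inverse margin. If one learner must output the classifier by itself, there is an exact threshold: $\lfloor\gamma\rfloor$ messages achieve error $n^{-1+o(1)}$, while any fewer leave a worst-case error of $n^{-o(1)}$. The upper bounds come from repeatedly fitting shells and re-normalizing. The lower bounds place no restriction on what the messages contain.

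**Index Terms**—one-class learning, normalization, shells, margin, minimax rates, distributed learning, round complexity

## 1 Introduction

Suppose one person has only ever seen cats, and another only dogs. We show both a new animal and believe whoever is more confident. This is a convenient way to classify, since neither needs the other's experience. But neither knows which features set their own animals apart from the other's. How long must they talk before they do as well as someone who has seen both?

Shell theory [1] gives an optimistic answer for data generated by a single high dimensional hierarchy. Each class then lies on a distinctive-shell, which can be fitted from that class alone. Yet the experiments in [1] rely heavily on normalization by a mean computed across classes, and its anomaly detector gains further from repeating the normalization. These steps carry information from one class to another.

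We treat normalization as communication and drop the generative assumption:

- The two classes are arbitrary, apart from being separated by a margin;
- Each learner sees examples of its own class only;
- The learners exchange a few short messages;
- A test point goes to the class that scores it higher.

With inverse margin $\gamma$ fixed, and messages as in the abstract, we obtain the following.

**The value of a message:** After $r\le\gamma-\sqrt2$ messages, reaching error $\epsilon\to0$ takes $\epsilon^{-(\gamma-r+O(1))^2}$ examples in the worst case. Joint training takes $\epsilon^{-1+o(1)}$.

**An exact threshold:** If a single learner must produce the classifier, $\lfloor\gamma\rfloor$ messages give the rate of joint training. With one message fewer, no polynomial rate is possible.

**Shells suffice:** The upper bounds are attained by announcing enclosing shells and projecting out the direction between their centers. Messages of any other kind, within the length limit, can save only a bounded number of rounds.

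### 1.1 Related Works

Classification by separately trained scorers was formalized by Goldberg [2], [3], who gave algorithms for several concept classes. Long, Servedio and Simon [4] exhibited a problem that joint training solves and separate training does not. Their separation concerns learners that exchange nothing. The approach is used in class-incremental learning [5], and the limits of learning from positive examples alone go back to Natarajan [6].

Distributed learning studies the communication needed to produce an explicit classifier [7], [8], [9], [10]. Trade-offs involving rounds or passes are known for linear programming in low dimension [11] and for continual learning [12]. For our problem, the perceptron uses $O(\gamma^2)$ messages, and primal–dual methods such as [13] reduce this to $O(\gamma)$. Related lower bounds are known for algorithms confined to certain linear operations or oracles [14], [15]. We know of no earlier result that gives the exact number of messages for a given margin, or the error rate of score comparison at intermediate $r$.

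Several of our tools are borrowed. The enclosing-ball inequality is standard in core-set constructions [16], and Bubeck, Lee and Singh [17] obtain acceleration by intersecting balls. Lemma 6 is an instance of round elimination [18], in the information-theoretic form of [19]. Random projection of large-margin data follows [20].

## 2 Preliminaries

### 2.1 Mathematical Preliminaries

**Definition 1.**

- Sets $G_0,G_1$ are **$\Delta$-separated** if some unit vector $w$ satisfies $\langle w,x-y\rangle\ge\Delta$ for all $x\in G_1$, $y\in G_0$. The inequality then holds on their convex hulls too.
- Distributions $P_0,P_1$ on the unit ball of $\mathbb R^d$ are $\Delta$-separated if they give full mass to such sets.
- In an **$(r,B)$-protocol**, learner $a\in\{0,1\}$ receives $n$ independent examples from $P_a$. Both learners see a common random seed. They send $r$ strings of $B$ bits in alternation, with the first speaker fixed in advance. Each then outputs a real function $f_a$. They may use different algorithms.
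- The **risk** is
$$\tfrac12\sum_{a=0,1}\Pr_{X\sim P_a}\big[f_a(X)\le f_{1-a}(X)\big],$$
where the probability also covers the examples and the seed.
- $\mathcal R_\gamma(n,r,B)$ is the minimax risk over $1/\gamma$-separated distributions, maximized over $d$.
- $\mathcal R^{\rm cl}_\gamma(n,r,B)$ is defined in the same way, except that one designated learner outputs a $\{0,1\}$-valued function and the other outputs the constant $1/2$. The designated learner thus holds the whole classifier.

Note that $\mathcal R_\gamma\le\mathcal R_\gamma^{\rm cl}$. Ties count as errors. Breaking them with a fair coin would at most halve our lower bounds.

We write $\Pi_E$ for orthogonal projection onto $E$. A shell is used together with its interior, written $\mathrm{Ball}(c,\rho)$. We need three standard facts.

**Lemma 1.** *Let $\mathrm{Ball}(c,\rho)$ be the smallest ball containing a finite nonempty set $A$. Then $c\in\operatorname{conv}A$. If $A\subseteq\mathrm{Ball}(z,s)$, then $\rho^2+\|c-z\|^2\le s^2$.*

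*Proof.* The center $c$ is a convex combination of the points of $A$ at distance exactly $\rho$. Otherwise a small move of $c$ would approach all of them. With these weights, the average of $\|x-z\|^2$ is $\rho^2+\|c-z\|^2$. □

**Lemma 2.** *Let $S\sim P^n$, and let $F(S)$ be a set depending on $S$. Suppose that for every list $Z$ of $2n$ points, the sets $F(S)$ with $S$ drawn from $Z$ cut out at most $M$ subsets of $Z$. Then*

$$\mathbb E\,P(F(S))\le\frac{2\,\mathbb E|S\cap F(S)|+2.5\ln M}{n}.$$

Examples are always counted with multiplicity.

**Lemma 3.** *Let $\gamma'>\gamma$. There is $k=O_{\gamma,\gamma'}(\log n)$ such that any protocol for $1/\gamma'$-separated classes in $\mathbb R^k$ yields one for $1/\gamma$-separated classes in any dimension. The new protocol has the same $r$, $B$ and form of output, and its risk is larger by $O(1/n)$.*

Lemmas 2 and 3 are proved in the appendices.

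### 2.2 Normalization as Communication

To normalize by the pooled training mean, each learner sends its own mean, to finite precision. This takes two messages. More generally, $s$ rounds of simultaneous exchange can be simulated by $s+1$ alternating messages of twice the length, because each speaker can append its contribution to the next round. The model thus covers repeated re-normalization by finite-precision training statistics, as well as the exchange of prototypes or stored examples.

Our results are as follows. Throughout, $\gamma\ge1$, $n\ge2$, $B\ge1$, and $C$ depends only on $\gamma$. A factor raised to the power $0$ is read as $1$.

**Theorem 1. (Score Comparison)**

*(a) Let $0\le r\le\gamma$ and $m=\lfloor(\gamma-r+1)^2\rfloor$. If $B\ge C\log^2n$, then*

$$\mathcal R_\gamma(n,r,B)\le C\left(\frac{\log^2n}{n}\right)^{1/m}.$$

*(b) Let $0\le r\le\gamma-\sqrt2$ and $D=\lfloor(\gamma-r)^2\rfloor$. Then*

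$$\mathcal R_\gamma(n,r,B)\ge\frac{n^{-1/(D-1)}}{1100\,D\,(256D^2r^2B)^{\lceil r/2\rceil}} .$$

**Theorem 2. (Explicit Classifiers)**

*(a) If $r\ge\lfloor\gamma\rfloor$ and $B\ge C\log^2n$, then $\mathcal R^{\rm cl}_\gamma(n,r,B)\le C\log^2n/n$.*

*(b) If $r<\lfloor\gamma\rfloor$, then for every $n$,*

$$\mathcal R^{\rm cl}_\gamma(n,r,B)\ge\frac1{32\,(64r^2B)^{\lceil r/2\rceil}} .$$

Sections 3 and 4 prove the upper bounds. Section 5 proves the lower bounds.

## 3 Nested Shells

We begin with what the learners do once they stop talking. A shell fitted to one class may enclose points of the other. We call these points its *spill*. The spill always fits inside a smaller shell.

Indeed, let $c\in\operatorname{conv}G_0$ and $x\in G_1\cap\mathrm{Ball}(c,\rho)$. Since $\langle w,x-c\rangle\ge\Delta$,

$$\|x-(c+\Delta w)\|^2\le\rho^2-\Delta^2. \tag{1}$$

The same holds with the classes exchanged. Each learner should therefore fit shells of several sizes, and give smaller shells higher scores.

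Fix an integer $m\ge1$ with $1/(m+1)<\Delta^2\le1/m$. For $0\le j\le m$, a *level-$j$ ball* of a sample is the smallest enclosing ball of a nonempty subset of it, provided its squared radius is at most $1-j\Delta^2$. In $\mathbb R^k$, put

$$\lambda=(k+1)\ln(2n+1),\qquad q=(n/\lambda)^{1/m}.$$

Balls have VC dimension $k+1$, so they cut out at most $e^\lambda$ subsets of $2n$ points.

**Algorithm 1: Nested Shells**

1. At level $0$, select the smallest ball containing the sample, if the sample is nonempty.
2. At each level $1\le j<m$, repeatedly select a level-$j$ ball containing at least $n/q^j$ examples not yet covered at that level. Stop when there is none.
3. At level $m$, select every level-$m$ ball.
4. Score $x$ by the highest level at which a selected ball contains it, or by $-1$ if there is none.

We will apply the algorithm inside a region, after a change of coordinates.

**Proposition 1.** *Let $m\ge1$ and $\Delta^2>1/(m+1)$. Let both learners know a set $U$ and a map $\phi$ from $U$ to the unit ball of $\mathbb R^k$. Suppose $\phi(G_0\cap U)$ and $\phi(G_1\cap U)$ are $\Delta$-separated. Each learner runs Algorithm 1, with $\min\{\Delta,m^{-1/2}\}$ in place of $\Delta$, on the images of those of its $n$ examples that lie in $U$. Then, for each $a$,*

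$$\Pr_{X\sim P_a}\big[X\in U,\ f_a(X)\le f_{1-a}(X)\big]\le5m(\lambda/n)^{1/m}.$$

*Proof.* We may assume $\Delta^2\le1/m$ and $q\ge1$. Identify balls with their preimages in $U$. Condition on the other learner's sample, and let $S$ be the sample of class $a$. Let $C_j$ be the union of the level-$j$ balls selected from $S$.

At level $j<m$, either learner selects at most $q^j$ balls. By Lemma 1 and Eq. (1), the spill of each of the other learner's level-$j$ balls lies in a ball of squared radius $1-(j+1)\Delta^2$. Hence the examples of $S$ in that spill, if any, lie in a single level-$(j+1)$ ball of $S$. Level-$m$ balls have no spill, because $1-(m+1)\Delta^2<0$.

An error at $X\in U$ therefore requires one of two events. Either $X\notin C_0$, or for some $j<m$, $X$ lies in a level-$j$ spill and outside $C_{j+1}$. We bound these events by Lemma 2.

- The set $U\setminus C_0$ contains no examples. Its expected mass is at most $2.5\lambda/n\le2.5/q$.
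- Let $j+1<m$. By the stopping rule, each level-$j$ spill has fewer than $n/q^{j+1}$ examples outside $C_{j+1}$. Their union has at most $n/q$. Its part outside $C_{j+1}$ has expected mass at most $2/q+2.5q^{j+1}\lambda/n\le4.5/q$.
- Let $j+1=m$. For each spill, the smallest ball around the examples in it, if there are any, is selected. The rest of that spill has expected mass at most $2.5\lambda/n$. Summing over the spills gives at most $2.5/q$.

The total is at most $5m/q$. □

## 4 Re-Normalization and Shells

Proposition 1 makes the exponent depend on the square of

$$\frac{(\text{radius of the data})\times(\text{length of the separating vector})}{\text{gap}} .$$

We now show that each message can reduce the numerator by one gap.

### 4.1 Shell Exchange

Let the classes be $\Delta$-separated in $\mathbb R^k$. Fix a number of steps $J$ and a precision $\tau$ with $(J+2)\tau<\Delta$.

If the smallest ball around a finite set is $\mathrm{Ball}(c,\rho)$, its *rounded ball* has a center within $\tau$ of $c$ and a radius in $[\rho+\tau,\rho+2\tau]$, both on fixed grids. It contains the set and takes $O(k\log(2k/\tau))$ bits to describe.

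The learners maintain a common list of disjoint *contested regions*. Each region $U$ comes with a subspace $E$ and a ball containing $U$. Every point outside these regions has been *awarded* to one class. Speaker and listener swap roles at each step.

**Algorithm 2: Shell Exchange**

*Step 1.* The speaker announces the rounded ball of its sample. Its intersection with the unit ball is the only contested region, with $E=\{0\}$. Everything else is awarded to the listener.

*Steps $2,\dots,J$.* Let $S$ be the speaker's sample. For each contested region $U$, with subspace $E$ and ball $\mathrm{Ball}(z,\rho)$:

1. If $S\cap U$ is empty, announce this and award $U$ to the listener. Otherwise continue.
2. Announce the center $z'$ of the rounded ball of $S\cap U$. Put $v=\Pi_{E^\perp}(z'-z)$ and $E'=E+\mathbb Rv$.
3. Cut $U$ into slabs of width $\tau$ perpendicular to $v$.
4. For each slab $V$ that meets $S$, announce the rounded ball of $S\cap V$. Its intersection with $V$ is a new contested region, with that ball and the subspace $E'$.
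5. Award the rest of $U$ to the listener.

Note that a point awarded to one class is never among the other class's examples.

### 4.2 The Gain from One Message

**Lemma 4.** *Algorithm 2 is well defined. After step $j$, every contested region $U$ is convex, and its subspace $E$ and ball $\mathrm{Ball}(z,\rho)$ satisfy:*

*(i) $\|\Pi_E(x-y)\|\le j\tau$ for all $x,y\in U$;*

*(ii) some $c$ in the convex hull of the last speaker's examples in $U$ has $\|c-z\|\le\tau$;*

*(iii) $\rho\,\|\Pi_{E^\perp}w\|\le1-(j-1)\Delta+j(J+5)\tau$.*

*Proof.* After step 1, the claims follow from Lemma 1 and $\rho\le1+2\tau$. Suppose they hold after step $j<J$. Let $\mathrm{Ball}(c',\rho')$ be the smallest ball around the next speaker's examples in $U$.

Both $c$ and $c'$ lie in $U$. By (i) and the two roundings, $\|v-(c'-c)\|\le(J+2)\tau$. Since $c$ and $c'$ lie in the convex hulls of different classes,

$$|\langle w,v\rangle|\ge\Delta-(J+2)\tau>0. \tag{2}$$

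In particular $v\neq0$. Convexity, (i) and (ii) for the new regions follow from the construction.

For (iii), put

$$t=\|c'-z\|,\quad g=\frac{|\langle w,v\rangle|}{\|v\|},\quad\omega=\|\Pi_{E^\perp}w\|,\quad\omega'=\|\Pi_{E'^\perp}w\|.$$

Lemma 1 gives $\rho^2\ge\rho'^2+t^2$, and orthogonality gives $\omega^2=\omega'^2+g^2$. By the Cauchy–Schwarz inequality,

$$\rho\,\omega\ \ge\ \rho'\omega'+tg. \tag{3}$$

Now $t\ge\|v\|-\tau$ and $g\le1$, so Eq. (2) gives $tg\ge\Delta-(J+3)\tau$. Each new ball has radius at most $\rho'+2\tau$. The product of its radius and $\omega'$ is thus at most $\rho\omega-\Delta+(J+5)\tau$. □

### 4.3 Proofs of the Upper Bounds

In both proofs we choose $\gamma'>\gamma$, apply Lemma 3, and work in dimension $k=O_\gamma(\log n)$ with $\Delta=1/\gamma'$. The parameters $J$ and $\tau$ will not depend on $n$.

Each step multiplies the number of regions by $O(1/\tau)$. There are therefore $O_\gamma(1)$ regions, and the whole transcript has $O_\gamma(\log^2n)$ bits.

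The set awarded to class $1-a$ is determined by the transcript, and contains none of the examples that class $a$ used. Condition on the other sample and apply Lemma 2, with $M$ the number of transcripts. This gives

$$\mathbb E\,P_a(\text{points awarded to class }1-a)=O_\gamma(\log^2n/n). \tag{4}$$

*Proof of Theorem 1(a).* Choose $\gamma'>\gamma$ with $(\gamma'-r+1)^2<m+1$. If $r=0$, apply Proposition 1 to the whole unit ball.

Otherwise, run Algorithm 2 for $J=r$ steps on the first half of each sample. At an awarded point, the winner scores $1$ and the loser $0$. In each contested region, re-normalize by

$$\phi(x)=\Pi_{E^\perp}(x-z)/\rho .$$

This maps $U$ into the unit ball. For $x\in G_1\cap U$ and $y\in G_0\cap U$, Lemma 4(i) gives

$$\langle\Pi_{E^\perp}w,\ \phi(x)-\phi(y)\rangle\ge(\Delta-r\tau)/\rho .$$

By Lemma 4(iii), the two images are $\Delta_*$-separated, where

$$\Delta_*=\frac{\Delta-r\tau}{1-(r-1)\Delta+r(r+5)\tau}.$$

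As $\tau\to0$, $1/\Delta_*\to\gamma'-r+1$. Fix $\tau$ small enough that $\Delta_*^2>1/(m+1)$. The number $\Delta_*$ is known to both learners.

Run Algorithm 1 in each region on the second half of the samples, which is independent of the regions. Add Eq. (4) to the $O_\gamma(1)$ bounds from Proposition 1. □

*Proof of Theorem 2(a).* Let $J=\lfloor\gamma\rfloor+1$ and choose $\gamma'\in(\gamma,J)$, so that $J\Delta>1$. Run Algorithm 2 for $J$ steps, but let the last speaker perform its step silently. Only $\lfloor\gamma\rfloor$ messages are sent.

Suppose a final contested region contains a point $y$ of the other class. With $c$ as in Lemma 4(ii),

$$\Delta\le|\langle w,y-c\rangle|\le\rho\|\Pi_{E^\perp}w\|+(J+1)\tau\le1-(J-1)\Delta+O_J(\tau).$$

For small $\tau$, this contradicts $J\Delta>1$. The last speaker may therefore award all remaining regions to itself. It knows every award, so it can output the resulting classifier. Eq. (4), with the silent step included in the transcript, bounds the risk. □

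## 5 Hierarchies That Resist Normalization

We first construct classes that are hard to learn without messages. We then add one level of hierarchy for each message, which makes that message nearly useless.

Points will be tuples of *labels* from a set $\{1,\dots,N\}$. A *fresh* label is an independent uniform one. We place the tuples in Euclidean space in Sec. 5.3.

A *game* is a joint distribution of two inputs $I_0,I_1$, a test point $X$ and its class $Y$. A protocol run on these inputs *fails* if $f_Y(X)\le f_{1-Y}(X)$.

### 5.1 Two Misaligned Hierarchies

Let $D\ge2$ and $q=\lceil(8Dn)^{1/(D-1)}\rceil$. Points have $D$ coordinates, indexed modulo $D$.

A *tree of type $t$* is a complete $q$-ary tree with depths $0,\dots,D-1$ and a label at each node. Each leaf defines a point, whose coordinate $t-j$ is the label of its ancestor at depth $j$. The tree defines a class by choosing a uniform leaf.

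The game $\mathcal G_0$ is as follows.

1. Choose $t$ uniformly from $\{0,\dots,2D-1\}$, and put $Y=(t+1)\bmod2$.
2. Draw an *old* tree of type $t$ with fresh labels. This is class $1-Y$.
3. Form a *new* tree of type $t+1$. The first subtree below its root is a copy of the old tree with the leaves removed. All other labels are fresh. This is class $Y$.
4. Give each learner $n$ examples of its class. Draw $X$ uniformly from the leaves of the new tree that lie in the copied subtree.

We call the label of the new root the *key*. Every point of the new class has the key in coordinate $t+1$. In the old class, this coordinate holds the leaf labels, which are too numerous to learn.

**Lemma 5.** *Every protocol without messages fails in $\mathcal G_0$ with probability at least $1/(8D)$.*

*Proof.* By symmetry of the trees, we may take $X$ to be the leftmost leaf of the new tree.

We compare the game with a chain. Draw a uniform point $X$. Let $T_0$ be a tree of type $0$ whose leftmost leaf defines $X$, with all labels off that path fresh. Obtain $T_{t+1}$ from $T_t$ as in step 3, except that the new root gets the label $X_{t+1}$.

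For every $t$, the leftmost leaf of $T_t$ defines $X$. Given $X$, the labels off that path are independent and uniform. Each such label is discarded within $D$ steps. Hence $T_0$ and $T_{2D}$ are independent and identically distributed given $X$.

Independently for each $t$, draw $n$ examples from $T_t$. Let $\sigma_t$ be the score that learner $t\bmod2$ assigns to $X$ on these examples, using the same seed throughout. Given $X$ and the seed, $\sigma_0$ and $\sigma_{2D}$ are independent and identically distributed. Thus

$$\sum_{t=0}^{2D-1}\Pr[\sigma_{t+1}\le\sigma_t]\ \ge\ \Pr[\sigma_{2D}\le\sigma_0]\ \ge\ \tfrac12 .$$

The pair $(T_t,T_{t+1})$ becomes the pair in the game if we replace the label of the leftmost leaf of $T_t$ by a fresh one. The examples visit that leaf with probability at most $n/q^{D-1}\le1/(8D)$. Averaging over $t$ gives a failure probability of at least $1/(4D)-1/(8D)$. □

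For explicit classifiers, a simpler game $\mathcal G_0^{\rm cl}$ suffices. Points have $D=1$ coordinate. The designated learner's class, called old, is uniform on $4n$ fresh labels. The new class is a single fresh label, called the key. Each learner gets $n$ examples, $Y$ is uniform, and $X$ is drawn from class $Y$.

If $X$ comes from the new class, it is independent of the designated learner's examples. If it comes from the old class, it can be coupled to such an independent label unless its position among the $4n$ labels was sampled. That has probability at most $1/4$. Without messages, the designated learner therefore fails with probability at least $1/4$.

### 5.2 Absorbing a Message

Given a game $\mathcal G$, a class $a$ and an integer $L$, define a game $W_a(\mathcal G)$ with one more coordinate.

1. Draw $(I_0,I_1,X,Y)$ from $\mathcal G$, fresh labels $z_1,\dots,z_L$, and a uniform index $i\le L$. We call $z_i$ the *true tag*.
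2. Put $H_i=I_a$. For $j\ne i$, let $H_j$ be the input of class $a$ in an independent copy of $\mathcal G$.
3. Learner $a$ receives the list $(z_j,H_j)_{j\le L}$. The other learner receives $(z_i,I_{1-a})$.
4. The test point is $(z_i,X)$, and its class is $Y$.

Learner $a$ now holds $L$ sub-classes and cannot tell which one matters.

**Lemma 6.** *Suppose an $(r,B)$-protocol in which $a$ speaks first fails in $W_a(\mathcal G)$ with probability $p$. Then some $(r-1,B)$-protocol, in which $1-a$ speaks first, fails in $\mathcal G$ with probability at most $p+\sqrt{B/L}$. The form of the output is preserved.*

*Proof.* Fix the seed, including any private coins, so that the failure probability is at most $p$. The first message $M$ is then a function of the $L$ independent pairs $(z_j,H_j)$. Measuring mutual information in bits,

$$\sum_{j=1}^L\mathrm I(M;z_j,H_j)\le B .$$

Put $Z=(M,i,z_i)$. The index $i$ is independent of the list, and $H_i$ is independent of $(i,z_i)$. Therefore

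$$\mathrm I(Z;H_i)=\mathrm I(M;H_i\mid i,z_i)\le B/L .$$

By Pinsker's inequality, the law of $(Z,H_i)$ is within total variation $\sqrt{B/L}$ of the product of its marginals.

To play $\mathcal G$, the learners draw $Z$ from its marginal law using their seed. Learner $a$ draws its list from the conditional law given $Z$ and $H_i=I_a$, acting arbitrarily if this event has probability zero. The other learner forms $(z_i,I_{1-a})$. They treat $M$ as already sent and continue the protocol. Each learner $b$ finally outputs $x\mapsto f_b(z_i,x)$.

In both the true and the simulated experiment, $(I_{1-a},X,Y)$ is conditionally independent of $Z$ and the list, given $I_a$. The two experiments thus differ only through the law of $(Z,I_a)$. □

### 5.3 The Cost in Margin

Let $s_1,\dots,s_r$ be the alternating speakers. Define

$$\mathcal G_r=W_{s_1}(W_{s_2}(\cdots W_{s_r}(\mathcal G_0)\cdots)),$$

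and define $\mathcal G_r^{\rm cl}$ in the same way from $\mathcal G_0^{\rm cl}$.

These games have underlying class distributions. Under $W_a$, class $a$ becomes the uniform mixture of its $L$ copies, with copy $j$ prefixed by $z_j$. The other class is prefixed by the true tag. A point thus has $r$ tags followed by $D$ base coordinates.

Put $h=r+\sqrt D$. Take orthonormal vectors $e_{\ell,z}$, one for each coordinate $\ell$ and label $z$, and embed points by

$$\Phi(x)=\alpha\sum_{\text{tags }\ell}e_{\ell,x_\ell}+\beta\sum_{\text{base }\ell}e_{\ell,x_\ell},\qquad\alpha^2=\frac1h,\quad\beta^2=\frac1{h\sqrt D}. \tag{5}$$

Then $\|\Phi(x)\|^2=r\alpha^2+D\beta^2=1$.

**Lemma 7.** *If all independently drawn labels are distinct, the embedded classes are $1/(r+\sqrt D)$-separated.*

*Proof.* Consider

$$v(x)=\sum_{\ell=1}^r u_\ell\,\mathbf 1[\text{tag }\ell\text{ is true}]+u_*\,\mathbf 1[x\text{ carries the key}].$$

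True tags and the key refer to the nested copy from which the test point is drawn. We choose coefficients in $\{0,\pm1\}$ so that $v=0$ on one class and $v=1$ on the other. If $r=0$, take $u_*=1$.

If $r\ge1$, we aim for $v=0$ on class $s_1$. Put $u_\ell=(-1)^{\ell+1}$ for $\ell<r$. A point whose first false tag is at position $\ell$ belongs to class $s_\ell$. Its later labels come from an independent copy, so none is a true tag or the key. Its value is $u_1+\dots+u_{\ell-1}$. This is $0$ for odd $\ell$ and $1$ for even $\ell$, as required.

The remaining points have all their tags true. Choose $u_r$ so that $u_1+\dots+u_r$ is the value required for the old class. Then choose $u_*=\pm1$ to give the new class the other value.

Finally, $v(x)=\langle u,\Phi(x)\rangle$ for a vector $u$ with

$$\|u\|^2\le r/\alpha^2+1/\beta^2=h^2 .$$

Dividing by $\|u\|$ proves the claim. □

### 5.4 Proofs of the Lower Bounds

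Let $\Theta$ denote all the randomness in the game except the examples and the choice of test point. It fixes the two classes and $Y$.

A learner's input contains its tags and $n$ examples from each of its base components. From this, it can simulate $n$ independent examples of its own class. Any protocol of Definition 1 can therefore be played in the game, through $\Phi$. Given $\Theta$, the two simulated samples and the test point are independent.

*Proof of Theorem 1(b).* Take $L=256D^2r^2B$ if $r\ge1$. By Lemma 5 and $r$ applications of Lemma 6, every $(r,B)$-protocol fails in $\mathcal G_r$ with probability at least

$$\frac1{8D}-\frac1{16D}=\frac1{16D}.$$

The number of labels drawn does not depend on $N$. Choose $N$ so large that two of them coincide with probability at most $1/(32D)$. Then there is a value of $\Theta$, with no coincidences, whose conditional failure probability is at least $1/(32D)$. Since $r+\sqrt D\le\gamma$, Lemma 7 shows that its classes are $1/\gamma$-separated.

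Class $Y$ was split into $L$ copies at most $\lceil r/2\rceil$ times. The test point is therefore drawn from $P_Y$ conditioned on a set of mass at least $q^{-1}L^{-\lceil r/2\rceil}$. Hence the risk is at least

$$\frac1{64\,D\,q\,L^{\lceil r/2\rceil}}.$$

Since $(8D)^{1/(D-1)}\le16$, we have $q\le17n^{1/(D-1)}$. The claim follows. □

*Proof of Theorem 2(b).* Use $\mathcal G_r^{\rm cl}$, with $L=64r^2B$ if $r\ge1$. By Lemma 6, the failure probability is at least $1/4-1/8$. For large $N$, some $\Theta$ without coincidences has failure probability at least $1/16$.

Here $D=1$ and $r+1\le\gamma$, so Lemma 7 gives the required separation. The test point is drawn from $P_Y$ conditioned on a set of mass at least $L^{-\lceil r/2\rceil}$. The risk is thus at least $1/(32L^{\lceil r/2\rceil})$. □

## 6 General Discussion

### 6.1 Why the Bounds Meet

Consider two successive shell centers at distance $t$, in the first few steps. If $t$ is large, the contested region shrinks: its squared radius falls by $t^2$. If $t$ is small, the line between the centers crosses the whole gap in a short distance. It must then be well aligned with the separator, and projecting it out removes $\Delta^2/t^2$ from the separator's squared length.

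The product of these two gains does not depend on $t$. Progress is slowest when they are balanced, at $t^2=\Delta$. This is the squared length given to each tag in Eq. (5). The hard hierarchy is built to make Eq. (3) nearly an equality at every level.

### 6.2 The Hard Classes Fit in Low Dimension

Suppose $B\le n$ and $r+\sqrt D<\gamma$. The proofs allow $N=n^{O_\gamma(1)}$. For any fixed $\eta>0$, we can replace the $e_{\ell,z}$ by unit vectors in dimension $O_{\gamma,\eta}(\log n)$ whose pairwise inner products are at most $\eta$ in absolute value. The norms and inner products in Sec. 5.3 change by $O_\gamma(\eta)$, which the strict inequality absorbs after rescaling.

The lower bounds thus persist in a dimension where a message of $\operatorname{polylog}n$ bits holds an entire mean vector or covariance matrix to inverse-polynomial precision.

This does not contradict shell theory. Each hard class is generated by a hierarchy, but the two classes are not branches of a common one. Our results show how much work that assumption does.

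### 6.3 Limitations

First, the two parts of Theorem 1 differ by about one message. We do not determine the exponent within that range.

Second, the rates are asymptotic in $n$ for fixed $\gamma$. Algorithm 2 creates a number of regions that can be exponential in $r$, and the lower bounds also carry factors exponential in $r$. We make no claim about running time or practical sample sizes.

Third, we treat two classes with noiseless labels. Many classes and overlapping classes are not covered.

## 7 Conclusion

For two classes with a fixed margin and short messages, we have measured how far one-class learning is from joint learning. Up to a bounded shift, each message lowers the inverse margin by one, and the square of what remains is the exponent of the sample complexity. An explicit classifier needs exactly $\lfloor\gamma\rfloor$ messages to learn at a polynomial rate. Fitting shells and re-normalizing attains this number.

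## Appendix A Proof of Lemma 2

Draw an independent sample $S'\sim P^n$ and pair it with $S$. Given the unordered pairs, independent fair coins decide which member of each pair belongs to $S$.

Fix a subset of the $2n$ points, and let $u$ and $u'$ count its members in $S$ and $S'$. Put $\theta=\ln(3/2)$. Each pair contributes to $\mathbb E\,e^{\theta(u'-2u)}$ a factor of $1$, $e^{-\theta}$ or $(e^\theta+e^{-2\theta})/2=35/36$. The expectation is thus at most $1$.

By Jensen's inequality, the expected maximum of $u'-2u$ over $M$ subsets is at most $(\ln M)/\theta\le2.5\ln M$. The subset cut out by $F(S)$ is one of these, and for it $\mathbb E\,u'=n\,\mathbb E\,P(F(S))$. □

## Appendix B Proof of Lemma 3

Choose $\eta>0$ with $(1/\gamma-2\eta)/(1+\eta)^2\ge1/\gamma'$. Using the seed, draw a $k\times d$ matrix $A$ with independent $N(0,1/k)$ entries. Call a point $x$ of the unit ball *good* if

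$$\|Ax\|\le1+\eta,\qquad\|Aw\|\le1+\eta,\qquad|\langle Aw,Ax\rangle-\langle w,x\rangle|\le\eta .$$

Apply the chi-squared tail bound to $x$, $w$ and $x\pm w$. For a suitable $k=O(\eta^{-2}\log n)$, each fixed $x$ is good with probability at least $1-n^{-2}$.

The map $x\mapsto Ax/(1+\eta)$ sends the good points of the two classes to $1/\gamma'$-separated subsets of the unit ball. The learners apply this map and run the given protocol, behaving arbitrarily within the message limits if it is undefined on their data.

Conditioning each class on its good points changes the joint law of the examples and the test point by at most $(2n+1)/n^2$ in total variation, on average over $A$. The risk therefore increases by $O(1/n)$. □
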